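\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Herm}{\mathrm{Herm}}
\newcommand{\sska}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Uniqueness and ellipticity of Hartree-Fock\\ ground states for generic local potentials}
\author{Claude}
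\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we ask whether the Hartree-Fock ground state is unique, and whether the Hessian of the Lagrangian is elliptic there, as the analysis of direct minimization assumes. We consider $N\ge3$ electrons and nuclei of total charge $Z>N-1$. We prove that both properties hold after adding a generic spin-independent local potential, supported in a prescribed ball of arbitrarily small radius. For real closed shell orbitals they hold as stated, and for general complex spin orbitals they hold modulo spin rotations and complex conjugations. For the same potentials, all critical points with negative orbital energies are nondegenerate and have distinct energies, modulo these transformations. Without the perturbation, both properties fail for certain ions. The proof shows that the second order response to rapidly oscillating potentials rules out nonlinear polynomial relations among the orbitals.
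\end{abstract}

\section{Introduction}

Most ab initio calculations for a molecule begin by approximating its wave function by a single Slater determinant. We arrange the $N$ spin orbitals of the determinant as the columns of a function $\Phi=(\varphi_1,\dots,\varphi_N):\R^3\to\C^{2\times N}$, and write $|\cdot|$ for the Frobenius norm. For an external potential $V$, the best determinant solves the following task.\medskip

\noindent{\bf Problem 1:} Minimize
\begin{equation}\label{J}
\cJ_V(\Phi)=\int\Big(\frac12|\nabla\Phi|^2+V|\Phi|^2\Big)
+\frac12\iint\frac{|\Phi(x)|^2|\Phi(y)|^2-|\Phi(x)\Phi(y)^*|^2}{|x-y|}\,dx\,dy
\end{equation}
over all $\Phi\in H^1$ with $\int\Phi^*\Phi=I$.\medskip

For nuclei of total charge $Z>N-1$, minimizers exist by the work of Lieb and Simon \cite{LS} and Lions \cite{Lions}. Two further questions have remained open:
\begin{enumerate}
\item[(i)] Is the minimizer unique, apart from the invariances of the functional?
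\item[(ii)] Is the Hessian of the Lagrangian elliptic on the tangent space of the Grassmann manifold at the minimizer?
\end{enumerate}
Schneider, Rohwedder, Neelov and Blauert \cite{SRNB} proved local linear convergence of direct minimization under hypothesis (ii). They posed its validity as an unsolved problem and pointed out its bearing on (i). Conditions of the same kind underlie the error estimates of \cite{MT} and the analysis of self-consistent iterations in \cite{CKL}. For question (i), see the survey \cite{LBL}.

Affirmative answers are known in special situations. Griesemer and Hantsch \cite{GH} proved uniqueness for closed shell atoms of sufficiently large nuclear charge. Stubbs and Zworski \cite{SZ} recently proved coercivity of the Hessian for a model of twisted bilayer graphene. For general molecules, the analyticity of $\cJ_V$ has been used to show that the critical values below a threshold are finite in number \cite{Ash}, and that discretized gradient methods converge without (ii) \cite{Lev}. These arguments allow for several minimizers and for degenerate ones.

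Indeed, the answer to both questions can be negative, because a minimizer may break a spatial symmetry of $V$ (Section \ref{example}). We therefore consider the following version.\medskip

\noindent{\bf Problem 2:} Fix a potential $V_0$ and a ball $\omega\subset\R^3$. Decide (i) and (ii) for $V=V_0+W$, where $W$ is a generic real function supported in $\overline\omega$.\medskip

We will solve Problem 2 affirmatively for $N\ge3$ and $Z>N-1$. The exceptional $W$ form a meagre set among smooth potentials, and a null set for every Gaussian measure of full support in $L^2(\omega)$. The result covers the real closed shell model considered in \cite{SRNB}, and it covers the unrestricted and general models modulo their symmetries. It is deduced from a theorem on all critical points with negative orbital energies. In the real models it also shows that (i) and (ii) can be achieved by adding finitely many positive point charges of arbitrarily small total charge.

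The difficulty is that $W$ is local. A small negative multiple of the projector onto a minimizer would single out that minimizer at once, but it is not a potential. A local $W$ couples only to the density $|\Phi|^2$. To first order, it cannot separate two determinants with the same density, and it does not see a null vector of the Hessian which leaves the density unchanged. The usual transversality method \cite{Uhl} requires such pairs and null vectors to be understood in advance. For Hartree-Fock this information is not available, and the exchange operator cannot be absorbed into the potential so as to reduce the question to a linear Schr\"odinger operator.

Our approach is to show first that a failure of genericity produces a polynomial identity among the orbitals which persists on an open set of potentials. We differentiate this identity twice, in the directions of two plane waves of high frequency. The poles of the resulting expansion at complex frequencies show that the identity holds on the whole linear span of the values of the orbitals (Proposition \ref{free}). What remains is a problem about matrix algebras.

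Several ingredients have precedents in other fields. Rapidly oscillating functions were used in genericity proofs by Henry \cite{Hen}. Complex null frequencies \cite{SU} and higher order linearization \cite{KLU,LLLS} come from the theory of inverse problems. Quadratic relations among solutions are also the central obstacle in Wendl's equivariant transversality theory \cite{Wen}.

Section \ref{setting} sets up the framework, and Section \ref{tools} provides the two analytic tools. The main results are stated and proved in Section \ref{results}. They are qualitative, and they do not assert genericity with respect to the nuclear positions alone.

\section{The Hartree-Fock functional on\\ Grassmann manifolds}\label{setting}

\subsection{Basic notations}

Spaces of complex matrices are regarded as real Euclidean spaces, with $\langle a,b\rangle=\re\tr a^*b$. The symbol $\spn$ always denotes the real span. We write $\Herm$ for the Hermitian $N\times N$ matrices and put
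\[
T(B)=B-(\tr B)I .
\]
Throughout, $N\ge3$, so $T$ is invertible. All potentials are real and belong to $L^2(\R^3)+L^4(\R^3)$. This class contains the Coulomb potentials, and its elements act compactly from $H^2$ to $L^2$ and from $H^1$ to $H^{-1}$. Analytic means real analytic.

\subsection{Models and symmetries}

The constraint $\int\Phi^*\Phi=I$ defines the Stiefel manifold. Its quotient by the gauge transformations $\Phi\mapsto\Phi U$, $U\in U(N)$, is the Grassmann manifold. We identify its points with the density matrices $\gamma(x,y)=\Phi(x)\Phi(y)^*$. We consider three models; see \cite{Fuk} for a classification of such restrictions.
\begin{itemize}
\item In the \emph{general model}, $\Phi$ is arbitrary.
\item In the \emph{unrestricted model}, $\Phi=\diag(f_\uparrow,f_\downarrow)$, where $f_\uparrow,f_\downarrow$ are real rows of prescribed lengths $N_\uparrow+N_\downarrow=N$. The case $N_\downarrow=0$ is the functional as printed in \cite[Section 3.1]{SRNB}.
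\item In the \emph{closed shell model}, moreover $f_\uparrow=f_\downarrow$.
\end{itemize}
The last two are called the \emph{real models}.

The functional is also invariant under spin rotations $\Phi\mapsto g\Phi$, $g\in U(2)$, and under complex conjugation. If $\gamma$ is diagonal in spin, its two blocks can be conjugated separately.

\begin{definition}\label{equiv}
Two states are \emph{equivalent} if, after a suitable spin rotation of each, their density matrices satisfy $\gamma'=\gamma$, or $\gamma'=\overline\gamma$, or
\[
\gamma=\diag(\gamma_\uparrow,\gamma_\downarrow),\qquad
\gamma'=\diag(\gamma_\uparrow,\overline{\gamma_\downarrow}).
\]
\end{definition}

Equivalent states have the same energy for every $V$. Since $U(2)$ is compact, the equivalent pairs form a closed set.

\subsection{Optimality conditions}

For $u=(\Phi,\Lambda)\in H^2\times\Herm$, we introduce the Lagrangian and the matrix potential
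\[
\cL(u)=\tfrac12\Big(\cJ_V(\Phi)-\tr\Lambda\big(\textstyle\int\Phi^*\Phi-I\big)\Big),\qquad
M=\Lambda+|x|^{-1}*T(\Phi^*\Phi).
\]
Let $\sska{\cdot,\cdot}$ be the inner product of $L^2\times\Herm$. The gradient of $\cL$ is
\[
G(u)=\Big(-\tfrac12\Delta\Phi+V\Phi-\Phi M,\ -\tfrac12\big(\textstyle\int\Phi^*\Phi-I\big)\Big)\in L^2\times\Herm .
\]
It is a continuous polynomial in $(u,V)$. Its zeros are the \emph{critical points}, and the eigenvalues of $\Lambda$ are their orbital energies. Weak solutions in $H^1$ belong to $H^2$. A critical point solves the local system
\begin{equation}\label{sys}
\Delta\Phi=2V\Phi-2\Phi M,\qquad \Delta M=-4\pi T(\Phi^*\Phi).
\end{equation}
The Hessian $H=G'(u)$ is symmetric. On $\xi=(\Xi,\lambda)$ it acts by
\begin{equation}\label{hess}
\begin{split}
H\xi&=\Big(-\tfrac12\Delta\Xi+V\Xi-\Xi M-\Phi\mu,\ -\tfrac12\textstyle\int(\Xi^*\Phi+\Phi^*\Xi)\Big),\\
\mu&=\lambda+|x|^{-1}*T(\Xi^*\Phi+\Phi^*\Xi).
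\end{split}
\end{equation}
Thus for $H\xi=0$, the pair $(\Xi,\mu)$ solves the linearization of \eqref{sys}. At a critical point, $\ker H$ contains the \emph{trivial} vectors
\begin{equation}\label{trivial}
\sigma u=(X\Phi+\Phi Y,\ \Lambda Y-Y\Lambda),
\end{equation}
where $X\in\C^{2\times2}$ and $Y\in\C^{N\times N}$ are anti-Hermitian.

\begin{definition}
A critical point is \emph{bound} if $\Lambda$ is negative definite. It is \emph{nondegenerate} if every element of $\ker H$ is trivial.
\end{definition}

At a bound critical point, $\Xi\mapsto-\frac12\Delta\Xi-\Xi\Lambda$ is an isomorphism from $H^2$ to $L^2$, and all other terms of \eqref{hess} are compact. Hence $H$ is Fredholm of index zero, with range $(\ker H)^\perp$. In the same way, $q(\Xi)=\sska{H(\Xi,0),(\Xi,0)}$ is the sum of a coercive form and a weakly continuous form on $H^1$.

Each real model is a linear subspace of pairs $(\Phi,\Lambda)$, with $\Lambda$ real and of the corresponding block form. The map $G$ preserves this form. Critical points and null vectors within a real model are therefore also critical points and null vectors of the general model.

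\begin{definition}
A minimizer in one of the models is \emph{elliptic} if there is $c>0$ with
\begin{equation}\label{ell}
q(\Xi)\ge c\,\|\Xi\|_{H^1}^2
\end{equation}
for all $\Xi$ of that model satisfying $\int\Phi^*\Xi=0$. In the general model, $\Xi$ is also required to be $L^2$-orthogonal to the vectors $X\Phi$ from \eqref{trivial}.
\end{definition}

For the real closed shell and fully polarized functionals, this is Assumption 1 of \cite{SRNB}.

\subsection{Existence of ground states}

The following lemma is due to \cite{LS,Lions} for Coulomb potentials. We repeat the argument to cover our potentials and all three models.

\begin{lemma}\label{exist}
Suppose that
\begin{equation}\label{bind}
V(x)\le-\frac{Z}{|x|}+o\Big(\frac1{|x|}\Big)\quad(|x|\to\infty),\qquad Z>N-1 .
\end{equation}
In each model, every minimizing sequence has a subsequence converging in $H^1$, and every minimizer is a bound critical point.
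\end{lemma}

\begin{proof}
Relax the constraint to $\int\Phi^*\Phi\le I$. The integrand of the double integral in \eqref{J} is nonnegative. So $\cJ_V$ is coercive and weakly lower semicontinuous on the relaxed set, and has a minimizer there. Let $\Phi$ be any such minimizer.

Fix a space of dimension $4N+1$ of smooth real radial functions supported in $1<|x|<2$. For each $R$, choose a normalized $\chi$ in this space such that $\chi_R=R^{-3/2}\chi(\cdot/R)$ is orthogonal to all entries of $\Phi$. Let the $i$-th column of $\Xi$ be $\chi_R$ times a unit spinor admissible in the model. In the closed shell model fill the partner column accordingly. Let all other columns vanish. The coefficient $\kappa$ of $t^2$ in $\cJ_V(\Phi+t\Xi)$ satisfies
\[
\frac{\kappa}{\|\Xi\|_2^2}\le\int\frac12|\nabla\chi_R|^2
+\int\Big(V+\big(|\Phi|^2-|\varphi_i|^2\big)*|x|^{-1}\Big)\chi_R^2
+C\|\chi_R\varphi_i\|_{6/5}^2 .
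\]
The last term is at most $C\|\chi_R\|_3^2\|\varphi_i\|^2_{L^2(|x|>R)}=o(1/R)$. The density $|\Phi|^2-|\varphi_i|^2$ has mass at most $N-1$. Newton's theorem and \eqref{bind} thus give $\kappa<0$ for large $R$.

If $\int\Phi^*\Phi\ne I$, diagonalize this matrix and choose $i$ with $\|\varphi_i\|_2<1$. Then $\Phi+t\Xi$ is admissible for small $|t|$, which contradicts $\kappa<0$. Hence the relaxed and original problems have the same minimizers. If we diagonalize $\Lambda$ instead, the second order condition reads $\kappa-\Lambda_{ii}\|\Xi\|_2^2\ge0$, so that $\Lambda_{ii}<0$.

Finally, a weak limit of a minimizing sequence is a minimizer. The $L^2$ norms converge. So do the kinetic energies, since each term of \eqref{J} is lower semicontinuous.
\end{proof}

\section{Variation of the external potential}\label{tools}

From now on, $\omega$ is a fixed open ball and $\cW=L^2(\omega;\R)$. Elements of $\cW$ are extended by zero.

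\subsection{Negligible sets and analytic branches}

\begin{definition}
A closed subset of $\cW$ is \emph{thin} if, for all $W_1$ in some nonempty open subset of $\cW$, it meets every line parallel to $W_1$ in a set of one-dimensional measure zero. A set is \emph{negligible} if it is covered by countably many thin sets.
\end{definition}

Let $C_0^\infty(\overline\omega)$ be the Fr\'echet space of smooth functions on $\R^3$ with support in $\overline\omega$. Being dense in $\cW$, it contains an admissible direction $W_1$ for each thin set. A negligible set is therefore meagre in $C_0^\infty(\overline\omega)$. It is also null for every Gaussian measure of full support on $\cW$. Indeed, the Cameron-Martin space is dense, and the conditional measures on lines parallel to its elements are absolutely continuous.

\begin{lemma}\label{select}
Let $\Sigma$ be the common zero set of finitely many analytic functions on an open subset of $\R^r\times\cW$. Suppose that $\Sigma$ contains no graph of an analytic map from a nonempty open subset of $\cW$ to $\R^r$. Then the projection of $\Sigma$ to $\cW$ is negligible.
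\end{lemma}

\begin{proof}
We use induction on $r\ge0$, and denote the variables by $(s,W)$. By separability we may assume that the domain is connected. Summing squares, we may assume $\Sigma=\{h=0\}$. By hypothesis $h\not\equiv0$, so $h$ vanishes to finite order at each point of $\Sigma$.

Consider the countably many iterated derivatives $g$ of $h$, of order $\ge0$, along vectors from a countable dense set. At each point of $\Sigma$, one of them satisfies $g=0$ and $dg\ne0$. Fix such a $g$.

Near a point with $g_s\ne0$, the equation $g=0$ determines one coordinate of $s$ analytically, and the induction hypothesis applies. This case does not occur for $r=0$. Countably many such neighbourhoods suffice.

At the remaining points we have $g=0$, $g_s=0$ and $g_W\ne0$. Cover them by countably many products $B_1\times B_2$ of closed balls, on each of which $g_W[W_1]\neq0$ for an open set of directions $W_1$. The projection of $\{g=0,\ g_s=0\}\cap(B_1\times B_2)$ is closed, because $B_1$ is compact. Over a line $W_0+tW_1$, the points of this set are critical points of the function $t$ on the hypersurface $g(s,W_0+tW_1)=0$, which is smooth near them. By Sard's theorem, the projection is thin.
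\end{proof}

\subsection{Polynomial identities which persist under perturbation}

Let $U\subset\cW$ be open. By a \emph{family} we mean an analytic map
\[
U\ni v\longmapsto(\Psi_v,m_v)\in C(\overline\omega;\R^n\times\R^{n'})
\]
which solves, in the sense of distributions in $\omega$, a system
\begin{equation}\label{family}
\Delta\Psi=2v\Psi+F_1(\Psi,m),\qquad\Delta m=F_2(\Psi,m),
\end{equation}
where $F_1,F_2$ are fixed polynomial maps. No boundary condition is imposed. Constants which depend analytically on $v$ may always be appended to $m$.

\begin{proposition}\label{free}
Let $R$ be a polynomial such that $R(\Psi_v(x),m_v(x))=0$ for all $v\in U$ and $x\in\omega$. Then
\[
R(\psi,m_v(x))=0\qquad\text{for all } v\in U,\ x\in\omega,\ \psi\in\spn\Psi_v(\omega).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Reduction.} Write $w=(\Psi,m)$ and $\Pi w=(\Psi,0)$. It suffices to prove, for all families and all such $R$, that
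\begin{equation}\label{first}
R'(w_v(x))\,\Pi w_v(y)=0\qquad(v\in U,\ x,y\in\omega).
\end{equation}
Indeed, for fixed $y$ we can append $\Psi_v(y)$ to $m_v$, and then \eqref{first} is an identity of the same type as the hypothesis. By iteration, all derivatives of $R$ at $w_v(x)$ in directions $\Pi w_v(y_1),\dots,\Pi w_v(y_j)$ vanish. Taylor's formula gives the assertion.

By continuity we may assume in \eqref{first} that $v$ is a polynomial. Then $w$ is analytic in $\omega$, as a solution of an analytic elliptic system \cite{Mor}. So it is enough to show that
\begin{equation}\label{jets}
R'(w(x))\,(\theta\cdot\nabla)^\ell\,\Pi w(x)=0\qquad(\theta\in\R^3,\ \ell\ge0).
\end{equation}

\emph{Step 2: Response to two plane waves.} The system reads $-\Delta w+F(w)+2v\Pi w=0$, with linearization $L=-\Delta+F'(w)+2v\Pi$. Put $e_k=e^{i\tau k\cdot x}$, where $\tau\ge1$. Take $p,q\in\R^3$ such that $p$, $q$ and $r=p+q$ are nonzero. Let $w_p,w_q$ be the derivatives of $v\mapsto w_v$ in the directions $e_p/2$ and $e_q/2$, and let $w_{pq}$ be the mixed second derivative. Here derivatives are extended to complex directions by multilinearity. These three functions are bounded in $C(\overline\omega)$ uniformly in $\tau$. They satisfy
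\begin{gather}
Lw_p=-e_p\Pi w,\qquad Lw_q=-e_q\Pi w,\notag\\
Lw_{pq}=-e_p\Pi w_q-e_q\Pi w_p-F''(w)[w_p,w_q],\notag\\
R'(w)w_{pq}+R''(w)[w_p,w_q]=0.\label{twice}
\end{gather}

Call a function of $(x,\tau)$ an \emph{amplitude} if it is bounded, with each of its $x$-derivatives, on compact subsets of $\omega$, uniformly in $\tau$. Write $k^2=k\cdot k$. The operator $e^{-ik\cdot x}Le^{ik\cdot x}=k^2-2ik\cdot\nabla+L$ has the formal inverse
\begin{equation}\label{param}
\Gamma_k=\sum_{j\ge0}(k^2)^{-j-1}(2ik\cdot\nabla-L)^j .
\end{equation}
If $b$ is an amplitude and $k\ne0$ is real, the $j$-th term of $\Gamma_{\tau k}b$ is $O(\tau^{-j-2})$. Truncating at an index which tends to infinity slowly enough, we obtain an amplitude $a\sim\Gamma_{\tau k}b$ such that $L(e_ka)-e_kb=O(\tau^{-\infty})$ with all derivatives, locally in $\omega$. On the other hand, interior elliptic estimates show that a function which is locally bounded uniformly in $\tau$ is an amplitude if its image under $L$ is one.

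Applying these two facts successively, we find
\[
w_p=e_pa_p+b_1,\qquad w_q=e_qa_q+b_2,\qquad
w_{pq}=e_ra_r+e_pb_3+e_qb_4+b_5 .
\]
All coefficients are amplitudes, $a_p\sim-\Gamma_{\tau p}\Pi w$, $a_q\sim-\Gamma_{\tau q}\Pi w$, and
\[
a_r\sim-\Gamma_{\tau r}\big(\Pi a_p+\Pi a_q+F''(w)[a_p,a_q]\big).
\]
Insert these expressions in \eqref{twice}, multiply by $e_{-r}$ and a test function, and integrate. Every term containing some $b_j$ still oscillates, and contributes $O(\tau^{-\infty})$. The asymptotic expansion of $R'a_r+R''[a_p,a_q]$ therefore vanishes. This means that every component, homogeneous in $(p,r)$, of the formal series
\begin{equation}\label{series}
\begin{split}
&R'\,\Gamma_r\Pi\Gamma_p\Pi w+R'\,\Gamma_r\Pi\Gamma_q\Pi w\\
&\qquad-R'\,\Gamma_rF''[\Gamma_p\Pi w,\Gamma_q\Pi w]+R''[\Gamma_p\Pi w,\Gamma_q\Pi w]
\end{split}
\end{equation}
is zero at every $x\in\omega$.

\emph{Step 3: The highest pole.} Fix $x$, and let $c_\ell(p,r)$ be the component of \eqref{series} of degree $-\ell-4$. It is a finite sum of rational functions whose denominators are products of powers of $p^2$, $r^2$ and $q^2=(r-p)^2$. Hence it vanishes also for complex $p,r$ with $p^2q^2r^2\ne0$.

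Let $0\ne\zeta\in\C^3$ satisfy $\zeta\cdot\zeta=0$. For $\alpha,\beta\ne0$ put
\[
p=\zeta+\frac{t\alpha}{2|\zeta|^2}\,\overline\zeta,\qquad
r=\overline\zeta+\frac{t\beta}{2|\zeta|^2}\,\zeta .
\]
Then $p^2=t\alpha$ and $r^2=t\beta$, while $q^2\to-2|\zeta|^2\ne0$ as $t\to0$. A term of \eqref{param} with denominator $(k^2)^{j+1}$ has degree at most $-j-2$, with equality only for the numerator $(2ik\cdot\nabla)^j$.

In the first summand of \eqref{series}, the indices $j$ of $\Gamma_p$ and $j'$ of $\Gamma_r$ which contribute to $c_\ell$ thus satisfy $j+j'\le\ell$. The pole at $t=0$ has order at most $j+j'+2$, and for $j+j'=\ell$ no factor $L$ occurs. Each of the other summands contains $\Gamma_q$, which lowers the degree by at least two and has no pole. Their poles have order at most $\ell+1$, $\ell$ and $\ell+1$, respectively. Consequently
\[
0=\lim_{t\to0}t^{\ell+2}c_\ell
=(2i)^\ell\sum_{j+j'=\ell}\alpha^{-j-1}\beta^{-j'-1}\,
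R'(w)\,(\zeta\cdot\nabla)^j(\overline\zeta\cdot\nabla)^{j'}\Pi w .
\]
Since $\alpha$ and $\beta$ are arbitrary, each term vanishes. Every nonzero $\theta\in\R^3$ has the form $\zeta+\overline\zeta$ with $\zeta\cdot\zeta=0$, and the binomial formula gives \eqref{jets}.
\end{proof}

\section{Uniqueness and ellipticity results}\label{results}

\subsection{Assumptions and main results}

\begin{assumption}\label{ass}
We have $N\ge3$, and $\omega\subset\R^3$ is an open ball. The real potential $V_0\in L^2+L^4$ is locally bounded outside a finite set.
\end{assumption}

\begin{theorem}\label{main}
Under Assumption \ref{ass}, there is a negligible set $\cN\subset L^2(\omega)$ such that the following holds for $V=V_0+W$ whenever $W\in L^2(\omega)\setminus\cN$.
\begin{enumerate}
\item[(a)] Every bound critical point is nondegenerate.
\item[(b)] Any two bound critical points with the same energy are equivalent.
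\end{enumerate}
\end{theorem}

\begin{theorem}\label{ground}
Suppose in addition that $V_0$ satisfies \eqref{bind}, and let $W\notin\cN$. Then $\cJ_{V_0+W}$ has a minimizer in each of the three models, and every minimizer is elliptic. The minimizing density matrix is
\begin{enumerate}
\item[(a)] unique in the closed shell model,
\item[(b)] unique in the unrestricted model, up to exchange of the two spins if $N_\uparrow=N_\downarrow$,
\item[(c)] unique up to equivalence in the general model.
\end{enumerate}
\end{theorem}

Let us outline the proof. A \emph{branch} is an analytic map $W\mapsto u_W$ on a nonempty open set $U\subset\cW$, such that $u_W$ is a bound critical point for $V_0+W$. By Lemma \ref{select}, it will suffice to establish Theorem \ref{main} along branches. There we can use Proposition \ref{free}, since by \eqref{sys} the pair $(\Phi,M)$ is a family in the variable $v=(V_0+W)|_\omega$. The same is true of two branches taken together, and of a branch together with a \emph{null field}, that is, an analytic map $W\mapsto\xi_W\in\ker H_W$. The proposition will show that a second branch of equal energy, or a null field, is a linear function of $\Phi(x)$ with constant coefficients. We then identify this linear map as a symmetry.

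To pass from $\omega$ to $\R^3$ we use unique continuation \cite{Aro}: if a vector-valued $f\in H^2_{loc}$ on a connected open set satisfies $|\Delta f|\le C|f|$ with locally bounded $C$, and vanishes on a ball, then $f=0$. We apply this outside the finite singular set of $V_0$. Our functions $f$ vanish on all of $\omega$, so the values of $W$ play no role. In particular, two critical points for the same potential coincide if their pairs $(\Phi,M)$ agree on $\omega$. Likewise, a null vector vanishes if $(\Xi,\mu)$ vanishes on $\omega$.

\subsection{The span of the values of the orbitals}

For a branch, define the following real spaces, which depend on $W$:
\[
\cS=\spn\Phi(\omega)\subset\C^{2\times N},\qquad
\cB=\{B\in\Herm:\ \cS B\subset\cS\}.
\]
The first is the range of the Gram operator $a\mapsto\int_\omega\langle\Phi,a\rangle\Phi$. After shrinking $U$, both spaces have constant dimension, and their orthogonal projectors are analytic in $W$. We then call the branch \emph{regular}. Let $Q$ be the projector onto $\cS^\perp$. Let $P$ be the orthogonal projector of $L^2\times\Herm$ onto the pairs $(\Xi,\lambda)$ for which $\Xi$ has values in $\cS$ and $\lambda\in\cB$.

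We note a fact for later use. Suppose that $\Xi_W$ is analytic in $W$, and that $\spn(\Phi,\Xi)(\omega)$ is always the graph of a linear map on $\cS$. Then this map, extended by zero on $\cS^\perp$, is analytic in $W$. It is the pseudoinverse of the Gram operator followed by $a\mapsto\int_\omega\langle\Phi,a\rangle\Xi$.

\begin{lemma}\label{span}
Along a regular branch, the following holds.
\begin{enumerate}
\item[(a)] $\Phi(x)\in\cS$ and $M(x)\in\cB$ for all $x\in\R^3$, and $a^*a\in\cB$ for all $a\in\cS$.
\item[(b)] The elements of $\cS$ have no common nonzero null vector in $\C^N$.
\item[(c)] $H$ commutes with $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\omega$ we have $Q\Phi=0$, and so $Q(\Phi M)=0$ by \eqref{sys}. Proposition \ref{free} yields $Q(sM(x))=0$ for $s\in\cS$. Thus $M(x)\in\cB$ for $x\in\omega$. Applying $\Delta$ and using $I\in\cB$, we get $\Phi(x)^*\Phi(x)\in\cB$, that is,
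\[
Q\big(\Phi(y)\Phi(x)^*\Phi(x)\big)=0\qquad(x,y\in\omega).
\]
Regard $\Phi(y)$ as a constant and apply Proposition \ref{free} again. This gives $a^*a\in\cB$ for all $a\in\cS$.

Let $Q'$ project onto $\cB^\perp$. Since $\cS\cB\subset\cS$ and $T(a^*a)\in\cB$ for $a\in\cS$, the system \eqref{sys} implies a local inequality $|\Delta f|\le C|f|$ for $f=(Q\Phi,Q'M)$. Unique continuation proves (a). Part (b) follows from $\int\Phi^*\Phi=I$.

By polarization, $a^*b+b^*a\in\cB$ for $a,b\in\cS$. Formula \eqref{hess} now shows that $HP=PHP$. Since $H$ is symmetric, (c) follows.
\end{proof}

Let $\cA$ be the real unital algebra generated by the Hermitian matrices $M(x)$, $x\in\omega$, and $a^*a$, $a\in\cS$. It is closed under adjoints, and $\cS\cA\subset\cS$. The space $\C^N$ is an orthogonal sum of complex subspaces which are irreducible under $\cA$.

\begin{lemma}\label{alg}
\begin{enumerate}
\item[(a)] Either $\C^N$ is irreducible, or $\C^N=E_1\oplus E_2$ with irreducible summands and $\dim E_1\ge2$. In the second case, there is an orthonormal basis $e_1,e_2$ of $\C^2$ with $aE_j\subset\C e_j$ for all $a\in\cS$.
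\item[(b)] Let $\beta:\cS\times\cS\to\C^{N\times N}$ be real bilinear, with
\[
\beta(a,a)=0,\qquad\beta(a,b)^*=\beta(b,a),\qquad\beta(a,bB)=\beta(a,b)B\quad(B\in\cA).
\]
Then $\beta=0$, unless there are two summands and $\dim E_2=1$. In that case, the values of $\beta$ are multiples of the projector onto $E_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $E_j$ be the irreducible summands. Since $a^*a\in\cA$, the subspaces $aE_j\subset\C^2$ are mutually orthogonal. By Lemma \ref{span}(b), they are all nonzero for $a$ in a dense open subset of $\cS$. So there are at most two summands. If there are two, every restriction $a|_{E_j}$ has rank at most one, and since $N\ge3$ we may assume $\dim E_1\ge2$.

Two nonzero restrictions $a|_{E_1}$ and $b|_{E_1}$ have the same range or the same kernel, for otherwise their sum would have rank two. If two of them had different ranges, it would follow that all have the same kernel. This kernel is nonzero, contrary to Lemma \ref{span}(b). They therefore have a common range $\C e_1$, and $aE_2\perp e_1$ by density.

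(b) The form $\beta$ is antisymmetric, so each value $D=\beta(a,b)$ is anti-Hermitian. For $B\in\cA$,
\[
DB=\beta(a,bB)=-\beta(a,bB)^*=B^*D .
\]
Hence $\ker D$ is invariant under $\cA$, and $DB_1B_2=B_2^*B_1^*D=DB_2B_1$. On an irreducible summand of dimension at least two, the Hermitian generators do not all commute. Such a summand thus meets $\ker D$ nontrivially, and is contained in it. As the range of $D$ is $(\ker D)^\perp$, the claim follows.
\end{proof}

\subsection{Branches of equal energy}

\begin{proposition}\label{equal}
If two regular branches on $U$ have the same energy for all $W\in U$, then they are equivalent for all $W\in U$.
\end{proposition}

\begin{proof}
Mark the objects of the second branch by a prime. Along a branch, the derivative of the energy in direction $W_1$ is $\int W_1|\Phi|^2$. Thus $|\Phi|^2=|\Phi'|^2$ on $\omega$. By Proposition \ref{free}, $|a|=|a'|$ for all $(a,a')\in\spn(\Phi,\Phi')(\omega)$. This span is therefore the graph of a real isometry $O:\cS\to\cS'$, which is analytic in $W$.

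From $\Phi'=O\Phi$ and \eqref{sys} we get $O(\Phi M)=(O\Phi)M'$ on $\omega$. Proposition \ref{free} gives the first of the identities
\begin{equation}\label{inter}
O(sM(x))=(Os)M'(x),\qquad O(s\,a^*a)=(Os)(Oa)^*(Oa),
\end{equation}
where $s,a\in\cS$ and $x\in\omega$. Applying $\Delta$ to it gives the second for $a=\Phi(x)$. The general case follows from Proposition \ref{free}, with $s=\Phi(y)$ as a constant.

Now fix $W$. By \eqref{inter} and Lemma \ref{span}(b), the relation $O(sB)=(Os)\pi(B)$ defines an isomorphism $\pi:\cA\to\cA'$ of real $*$-algebras. Since $I=\int\Phi^*\Phi$, we can write $I=\sum_kc_ka_k^*a_k$ with $c_k\in\R$ and $a_k\in\cS$. Applying $\pi$ gives $I=\sum_kc_k(Oa_k)^*(Oa_k)$. Therefore
\[
\re\tr\pi(B)=\sum_kc_k\langle Oa_k,O(a_kB)\rangle=\sum_kc_k\langle a_k,a_kB\rangle=\re\tr B .
\]
The representations $B\mapsto B\oplus\overline B$ and $B\mapsto\pi(B)\oplus\overline{\pi(B)}$ thus have the same character, and are unitarily equivalent. So the irreducible summands of $\pi$ agree with those of the identity representation, each up to complex conjugation.

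If there is one summand, a gauge transformation and possibly a conjugation of $\Phi'$ make $\pi$ the identity. If there are two, Lemmas \ref{span}(a) and \ref{alg}(a) show that $\Phi,\Phi'$ and $M,M'$ are block diagonal after gauge transformations and spin rotations. Conjugating one block of $(\Phi',\Lambda')$ again gives a critical point. So in this case too we can make $\pi$ the identity. We transform $O$ along with $\Phi'$.

Lemma \ref{alg}(b) now applies to $\beta(a,b)=(Oa)^*(Ob)-a^*b$. If $\dim E_2=1$, let $f(a),f'(a)\in\C$ be the second diagonal blocks of $a$ and $Oa$. They are real linear in $a$, and $|f'|=|f|$. Hence $f'=cf$ or $f'=c\overline f$ with $|c|=1$. In the latter case conjugate this block once more, which does not change $M'$. In all cases we arrive at $\beta=0$.

The map $\sum a_kz_k\mapsto\sum(Oa_k)z_k$, where $a_k\in\cS$ and $z_k\in\C^N$, is then a well defined isometry between complex subspaces of $\C^2$. Extend it to $g\in U(2)$. We have $\Phi'=g\Phi$ and $M'=M$ on $\omega$, and thus everywhere. The transformations used are those of Definition \ref{equiv}.
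\end{proof}

\subsection{The kernel of the Hessian along a branch}

We begin with the infinitesimal version of the preceding argument.

\begin{lemma}\label{linear}
Let $\xi=(\Xi,\lambda)$ be a null field along a regular branch. Suppose that for every $W$ there is a real linear map $A:\cS\to\C^{2\times N}$ with $\Xi=A\Phi$ on $\omega$. Then $\xi_W$ is trivial for every $W$.
\end{lemma}

\begin{proof}
The map $A$ is analytic in $W$. Comparing \eqref{sys} with its linearization gives $A(\Phi M)=(A\Phi)M+\Phi\mu$ on $\omega$. As in \eqref{inter}, we apply Proposition \ref{free}, then $\Delta$, and then Proposition \ref{free} again. For $s,a\in\cS$ and $x\in\omega$ this yields
\begin{equation}\label{deriv}
\begin{split}
A(sM(x))&=(As)M(x)+s\mu(x),\\
A(sT(a^*a))&=(As)T(a^*a)+s\,T\big((Aa)^*a+a^*Aa\big).
\end{split}
\end{equation}
Fix $W$. By induction over products of generators, for each $B\in\cA$ there is a matrix $\delta(B)$ with $A(sB)=(As)B+s\delta(B)$ for all $s\in\cS$. It is unique by Lemma \ref{span}(b). The map $\delta$ is a real linear derivation, and $\delta(B^*)=\delta(B)^*$.

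Let $Y=\int h^*\delta(h)\,dh$ be the Haar average over the unitary elements $h$ of $\cA$. Then $Y^*=-Y$, and invariance of the measure gives $\delta(h)=hY-Yh$ for each such $h$. These elements generate $\cA$, since they include the spectral reflections of its Hermitian generators. So $\delta(B)=BY-YB$ on $\cA$.

Subtract from $\xi$ the trivial vector \eqref{trivial} with this $Y$ and $X=0$. Then $\delta=0$. By \eqref{deriv} and the invertibility of $T$, we now have
\[
\mu=0\ \text{ on }\omega,\qquad A(sB)=(As)B\quad(B\in\cA),\qquad (Aa)^*a+a^*Aa=0 .
\]
Lemma \ref{alg}(b) therefore applies to $\beta(a,b)=(Aa)^*b+a^*Ab$.

We claim that $\beta=0$ also if $E_2=\C z$ is one-dimensional, $|z|=1$. The elements of $\cA$ which vanish on $E_2$ form a $*$-ideal. It contains the commutators and so is nonzero. Its unit is a central projector, which by irreducibility is the projector onto $E_1$. Thus the projector onto $E_2$ belongs to $\cA$, and $(Aa)z$ depends only on $az$. Write $az=f(a)e_2$ and $e_2^*(Aa)z=f_1(a)$. Then $f_1$ is a real linear function of $f$ with $\re(\overline ff_1)=0$. Hence $f_1=i\vartheta f$ for a real constant $\vartheta$, and $z^*\beta(a,b)z=0$, as claimed.

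It remains to find an anti-Hermitian $X$ with $Aa=Xa$ on $\cS$. If the columns of the elements of $\cS$ generate $\C^2$ over $\C$, put $X\sum a_kz_k=\sum(Aa_k)z_k$. Because $\beta=0$, this is well defined and anti-Hermitian.

Otherwise $a=e\,f(a)$, with a fixed unit spinor $e$ and rows $f(a)$. Then $a\,a^*a=|a|^2a$, so that $|a|^2Aa=(Aa)a^*a$. For $a\neq0$ it follows that $Aa=c_af(a)$ with $c_a\in\C^2$. If $f(a)$ and $f(b)$ are independent over $\C$, additivity gives $c_a=c_{a+b}=c_b$. The rows generate $\C^N$, so $c_a=c$ is constant. From $\beta(a,a)=0$ we get $\re e^*c=0$, and hence $c=Xe$ for an anti-Hermitian $X$.

In both cases $(\Xi-X\Phi,\mu)$ vanishes on $\omega$, and unique continuation completes the proof.
\end{proof}

A null vector with values in $\cS^\perp$ never changes the density to first order. Imaginary variations of real orbitals are an example. For such vectors we will use the second variation of the density.

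\begin{proposition}\label{kernel}
Suppose that along a regular branch, $\ker H$ has a basis consisting of null fields. Then every point of the branch is nondegenerate.
\end{proposition}

\begin{proof}
A dot denotes the derivative along the branch in a fixed direction $W_1\in\cW$. Differentiating $G=0$ gives
\begin{equation}\label{resp}
H\dot u=-(W_1\Phi,0).
\end{equation}
Let $\xi=(\Xi,\lambda)$ be a null field. By Lemma \ref{span}(c), so are $P\xi$ and $(I-P)\xi$. We treat these separately.

\emph{Case 1: $P\xi=\xi$.} Pairing \eqref{resp} with $\xi$ shows that $\langle\Phi,\Xi\rangle=0$ on $\omega$. By Proposition \ref{free} and polarization,
\[
\langle a,b'\rangle+\langle a',b\rangle=0\qquad\text{for all }(a,b),(a',b')\in\spn(\Phi,\Xi)(\omega).
\]
If $a=0$, then $b\in\cS$ is orthogonal to $\cS$, and so $b=0$. The span is thus a graph over $\cS$, and Lemma \ref{linear} applies. In particular, all elements of $P\ker H$ are trivial.

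\emph{Case 2: $P\xi=0$.} The invariance of $\cL$ gives $\sska{G(u),\sigma u}=0$ for all $u$, critical or not, and all $\sigma$ as in \eqref{trivial}. Differentiating twice in direction $\xi$ and using $H\xi=0$, we find that
\begin{equation}\label{orth}
G''[\xi,\xi]\ \text{ is orthogonal to all trivial vectors.}
\end{equation}
By Case 1, $PG''[\xi,\xi]$ is therefore orthogonal to $\ker H$. So the equation
\begin{equation}\label{second}
H\eta=-PG''[\xi,\xi]
\end{equation}
has a unique solution $\eta=(\Theta,\lambda_2)$ orthogonal to $\ker H$. It is analytic in $W$, because the projector onto $\ker H$ is.

Next, \eqref{resp} and Lemma \ref{span} show that $(I-P)\dot u$ is a null field. Since $Q\Phi=0$, its first component is $Q\dot\Phi=-\dot Q\Phi$. By Lemma \ref{linear}, it is trivial. Now differentiate $H\xi=0$ along the branch and pair the result with $\xi$. The symmetry of $\cL'''$, together with \eqref{orth}, \eqref{second} and \eqref{resp}, gives
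\[
-\int W_1|\Xi|^2=\sska{G''[\xi,\xi],\dot u}=\sska{PG''[\xi,\xi],\dot u}
=-\sska{\eta,H\dot u}=\int W_1\langle\Theta,\Phi\rangle .
\]
As $W_1$ is arbitrary,
\begin{equation}\label{dens2}
|\Xi|^2+\langle\Theta,\Phi\rangle=0\qquad\text{on }\omega .
\end{equation}

The first component of $G''[\xi,\xi]$ is $-2\Xi\mu-2\Phi\nu$, where $\nu=|x|^{-1}*T(\Xi^*\Xi)$. Hence $\Psi=(\Phi,\Xi,\Theta)$ belongs to a family \eqref{family}. Its $m$ consists of $M$, $\mu$, $\nu$, the matrix potential associated with $\eta$ in \eqref{hess}, and the constant $Q$. Proposition \ref{free}, applied to \eqref{dens2}, gives $|b|^2+\langle c,a\rangle=0$ for all $(a,b,c)\in\spn\Psi(\omega)$. Again $a=0$ implies $b=0$, and $\xi$ is trivial by Lemma \ref{linear}.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{main}]
Let $u_0$ be a bound critical point for $W_0$, and let $r=\dim\ker H$. The Lyapunov-Schmidt reduction provides analytic maps $u(s,W)$ and $h(s,W)\in\R^r$ near $(0,W_0)\in\R^r\times\cW$. The nearby critical points are exactly the $u(s,W)$ with $h(s,W)=0$. At these points, $u_s$ maps $\ker h_s$ isomorphically onto $\ker H$. We take the neighbourhood so small that $\Lambda$ remains negative definite.

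(a) Suppose that $u_0$ is degenerate. The nearby degenerate critical points with $\dim\ker H=r$ are described by $h=0$, $h_s=0$, and the condition that the trivial vectors form a space of dimension less than $r$. The last condition is the vanishing of the $r\times r$ minors of a Gram matrix. So these points form a set $\Sigma$ as in Lemma \ref{select}.

An analytic graph in $\Sigma$ would be a branch of degenerate critical points, along which the columns of $u_s$ are a basis of $\ker H$. After shrinking it would be regular, contrary to Proposition \ref{kernel}. Hence $\Sigma$ has a negligible projection. For each $r$, separability shows that countably many such neighbourhoods cover all degenerate bound pairs $(u,W)$ with $\dim\ker H=r$. This proves (a).

(b) Let $u_0,u_0'$ be inequivalent bound critical points for $W_0$. Perform the reduction at both, in neighbourhoods so small that all pairs of critical points remain inequivalent. Let $\Sigma\subset\R^{r+r'}\times\cW$ be defined by $h=0$, $h'=0$ and equality of the energies. By Proposition \ref{equal} it contains no analytic graph. Lemma \ref{select} and separability conclude the proof.
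\end{proof}

\begin{proof}[Proof of Theorem \ref{ground}]
By Lemma \ref{exist}, minimizers exist in each model and are bound critical points of the general model. By Theorem \ref{main}(b), any two minimizers in the same model are equivalent. This is (c).

In the real models the conjugations have no effect, so $\gamma'=g\gamma g^*$ with $g\in U(2)$. The off-diagonal block of $g\gamma g^*$ is $g_{11}\overline{g_{21}}(\gamma_\uparrow-\gamma_\downarrow)$, and it has to vanish. Hence $\gamma'=\gamma$, or the spins are exchanged. This proves (a) and (b).

At a minimizer, $q\ge0$ on the tangent space of the Stiefel manifold of the model. Suppose that \eqref{ell} fails. Then there are admissible $\Xi_n$ with $\|\Xi_n\|_{H^1}=1$ and $q(\Xi_n)\to0$. Since $q$ is coercive up to a weakly continuous form, a weak limit point $\Xi$ is nonzero and satisfies $q(\Xi)=0$. It minimizes $q$ on the tangent space, so $H(\Xi,\lambda)=0$ for a multiplier $\lambda$. Theorem \ref{main}(a) gives $\Xi=X\Phi+\Phi Y$.

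In the general model, $\Xi$ is orthogonal to both summands, so $\Xi=0$. In a real model, consider
\[
\Xi(x)\Phi(y)^*+\Phi(x)\Xi(y)^*=X\gamma(x,y)-\gamma(x,y)X .
\]
The left side is diagonal in spin and the right side has zero diagonal, so both vanish. Multiplying by $\Phi(y)$ and integrating in $y$ gives $\Xi=0$. In either case we have a contradiction.
\end{proof}

\subsection{Stability and perturbation by point charges}

\begin{corollary}\label{charges}
Consider a real model with $N\ge3$. Let $V_0=-\sum_\nu Z_\nu|x-R_\nu|^{-1}$ with $Z_\nu>0$ and $\sum Z_\nu>N-1$. Call a potential \emph{good} if the conclusions of Theorem \ref{ground} hold for it in this model.
\begin{enumerate}
\item[(a)] The $W$ for which $V_0+W$ is good form an open and dense subset of $L^2(\omega)$, and also of $C_0^\infty(\overline\omega)$.
\item[(b)] For every $\varepsilon>0$ there are finitely many points $y_j\in\omega$ and charges $z_j>0$, with $\sum z_j<\varepsilon$, such that $V_0-\sum_jz_j|x-y_j|^{-1}$ is good. It remains good under small changes of all positions and charges.
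\end{enumerate}
\end{corollary}

\begin{proof}
We first show that being good is an open condition in $L^2+L^4$ among the potentials which satisfy \eqref{bind}. Let $V_n\to V$ with $V$ good. Minimizers for $V_n$ are bounded in $H^1$ and form a minimizing sequence for $V$. By Lemma \ref{exist}, up to exchange of spins they converge on the Grassmann manifold to the minimizer for $V$. In a chart around this point, $\cJ_{V_n}\to\cJ_V$ in $C^2$. By \eqref{ell}, for large $n$ the functional $\cJ_{V_n}$ is uniformly convex on a fixed neighbourhood. Its minimizer there is unique and elliptic. Together with Theorem \ref{ground}, this proves (a).

For (b), let $\varrho$ be the uniform density of mass $\varepsilon/2$ on $\omega$. Apply Theorem \ref{ground} with $V_0-\varrho*|x|^{-1}$ in place of $V_0$. We obtain $W\in C_0^\infty(\overline\omega)$ such that $\varrho_1=\varrho+\Delta W/(4\pi)$ is positive on $\omega$ and
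\[
V_0-\varrho*|x|^{-1}+W=V_0-\varrho_1*|x|^{-1}
\]
is good. The mass of $\varrho_1$ is $\varepsilon/2$. The map $y\mapsto|\cdot-y|^{-1}$ is continuous into $L^2+L^4$, so Riemann sums approximate $\varrho_1*|x|^{-1}$ in that space. Openness gives both assertions.
\end{proof}

\section{Further Comments and Conclusions}

{\bf Direct minimization:} Consider a closed shell molecule with at least two electron pairs and $Z>N-1$. By Corollary \ref{charges}, the ellipticity hypothesis of \cite[Theorem 1]{SRNB} holds for an open and dense set of local perturbations. For these potentials, the local linear convergence result of that paper needs no assumption on the Hessian, and the ground state which it concerns is unique. Our proof gives no lower bound for the constant in \eqref{ell}, and hence none for the speed of convergence.\medskip

\noindent{\bf Scope:} The equivalences in Theorem \ref{main}(b) cannot be removed, since no spin-independent local potential distinguishes equivalent states. The condition $N\ge3$ enters in Lemma \ref{alg}(a). Negativity of the orbital energies is needed for the Fredholm property.

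Proposition \ref{free} uses perturbations of arbitrarily high frequency. It therefore does not decide whether uniqueness and ellipticity hold for almost all positions of a fixed list of nuclei. For the same reason, we have no bound on the number of charges in Corollary \ref{charges}(b).

\section{An exceptional example}\label{example}

The familiar symmetry breaking in an incomplete atomic shell shows that the set $\cN$ cannot be omitted.

\begin{proposition}
Consider the closed shell model with $N=6$ and $V=-Z/|x|$. For all sufficiently large $Z$, the minimizing density matrix is not unique, and no minimizer is elliptic.
\end{proposition}

\begin{proof}
Let $h_0=-\frac12\Delta-|x|^{-1}$. Let $\Pi_1$ and $\Pi_2$ be its eigenprojectors for $-\frac12$ and $-\frac18$, and put $\Pi_3=I-\Pi_1-\Pi_2$. After dilation by $Z$, a state is a real projector $D$ of rank three. Its energy divided by $Z^2$ is $2\tr h_0D$ plus $Z^{-1}$ times a nonnegative interaction. Comparison with a fixed hydrogenic state shows that minimizers $D_Z$ satisfy
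\[
\tr h_0D_Z+\tfrac34=\tfrac38\,(1-\tr\Pi_1D_Z)+\tr\big((h_0+\tfrac18)\Pi_3D_Z\big)\longrightarrow0 .
\]
Since $h_0+\frac18\ge\frac5{72}$ on the range of $\Pi_3$, every sequence $D_Z$ with $Z\to\infty$ has a subsequence converging in norm to $\Pi_1+D'$. Here $D'\le\Pi_2$ is a projector of rank two.

The range of $\Pi_2$ is the sum of irreducible representations of $SO(3)$ of dimensions one and three. It has no invariant plane, so $D'$ is not rotation invariant. Thus for large $Z$ no minimizer is rotation invariant, and each lies on a nonconstant continuous curve of minimizers. An elliptic minimizer would be isolated on the Grassmann manifold.
\end{proof}

\end{document}
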